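\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\spvc}{\textsf{split-VC}}
\newcommand{\sign}{\textsf{sign}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\Ind}{\mathrm{Ind}}
\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{One Polynomial, Split VC Dimension\\ and the Size of One-Layer Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Kozachinskiy et al.\ (2025) that a one-layer softmax Transformer computing a Boolean function $f$ has size $\spvc(f)^{\Omega(1)}$, even with infinite precision. The original proof depends on the VC dimension bound of Goldberg and Jerrum, and through it on Warren's theorem from real algebraic geometry. Ours takes about a page and uses neither. We show that $m$ shattered inputs force one explicit polynomial to have $2^m$ local maxima, and we bound the number of these maxima by counting monomials. The argument gives size $\Omega(\spvc(f)^{1/3})$. A separate construction shows that the exponent $1/3$ is optimal when the output network may be any feed-forward ReLU network.
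\end{abstract}

\section{Introduction}

\paragraph{Why does infinite precision not rescue one layer of attention?}
An attention head summarizes any part of its input by a few real numbers. If these numbers have few bits, the summary must lose information. If they are exact, a single one can encode the whole input, and a lower bound has to explain why the rest of the Transformer cannot decode it. The known explanation goes through real algebraic geometry. Here we give one that needs only the vanishing of the gradient at a local maximum and a dimension count.

\paragraph{Theoretical limitations of Transformers}
Sanford et al.~\cite{sanford} and Peng et al.~\cite{peng} used communication complexity to prove lower bounds for one-layer softmax Transformers of limited precision. Kozachinskiy~\cite{koz} removed the precision assumption for two particular tasks. Kozachinskiy et al.~\cite{source} then introduced the \emph{splitting VC dimension} $\spvc(f)$ and proved the general lower bound $\spvc(f)^{\Omega(1)}$, which is our subject. More recently, Hsu~\cite{hsu} and Rajaraman et al.~\cite{raj} bounded the number of heads needed for parity by degree arguments. These apply to linear or rational read-outs, or to ReLU networks under a margin assumption. Dooley et al.~\cite{dooley} used Khovanskii's theorem to bound the splitting VC dimension of multi-layer Transformers in terms of the input length.

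\paragraph{Where the difficulty lies}
The proof in~\cite{source} turns the Transformer into a hypothesis class with real parameters. It then invokes Theorem~2.3 of Goldberg and Jerrum~\cite{gj}: a class with $k$ real parameters, evaluated by $t$ arithmetic operations and comparisons, has VC dimension $O(kt)$. Most of the work is inside this theorem. Its proof unrolls the computation into a Boolean formula over polynomial inequalities and applies Warren's bound~\cite{warren} on sign patterns. Warren's bound, in turn, is proved by counting components of real algebraic sets, with the help of general position arguments and B\'ezout's theorem. The short linear algebra argument of R\'onyai et al.~\cite{rbg} does not replace it, since it counts zero patterns and says nothing about signs.

\paragraph{Our contributions}
\begin{itemize}
\item \textbf{We prove the lower bound from first principles.} The model and the hypotheses are those of~\cite[Theorem~3.2]{source}, and the conclusion has an explicit exponent.

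\noindent\textit{\textbf{Main Theorem}. If a one-layer standard-attention Transformer $T$ with exact real arithmetic computes $f$ in an auxiliary token, then $\spvc(f)\le 20\cdot\size(T)^3$.}

Two observations make the proof short. First, a ReLU network is continuous, so its decision can change only where one of its affine pieces meets the decision threshold. We can therefore multiply all pieces into one polynomial and never track which piece is active. Second, the degree of this polynomial enters the bound only through its logarithm. We can therefore square it and subtract even higher powers of the variables, after which its critical points can be counted by hand.

\item \textbf{We show that the short proof loses nothing in the exponent.} The index function on $s^3$ entries is computable in size $O(s)$. This construction plays no role in the proof of the Main Theorem.
\end{itemize}

Several ingredients are borrowed. The splitting of the attention sums is that of~\cite{peng,koz,source}. Listing all branches of a computation is as in~\cite{gj}. Clearing the softmax denominators and shifting the threshold are standard steps, used for instance in~\cite{raj}. Counting regions by critical points is the classical idea behind~\cite{milnor,warren}. Perturbing by pure powers, so that the critical equations reduce monomials as in Lemma~\ref{lem_count}, is a known device in algorithmic real algebra and polynomial optimization; see Basu et al.~\cite[Chapter~12]{bpr} and Hanzon and Jibetean~\cite{hj}. Our contribution is to combine these into a direct argument that bypasses the theorems of Goldberg--Jerrum, Warren and B\'ezout.

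\paragraph{Paper organization}
Section~\ref{sec_prel} fixes the model. Section~\ref{sec_vc} defines the splitting VC dimension, proves the Main Theorem and applies it to the index function. Section~\ref{sec_future} discusses what remains open.

\section{Preliminaries}
\label{sec_prel}

We use the model of~\cite{source}, and write $[n]=\{1,\ldots,n\}$ and $\relu(y)=\max\{y,0\}$. We set $\sign(y)=1$ for $y>0$ and $\sign(y)=0$ otherwise.

A head of \textit{standard attention}~\cite{vaswani} is specified by matrices $W^q,W^k,W^v\in\R^{d\times d}$. On a sequence of vectors $x_j\in\R^d$, its output at position $i$ is
\begin{equation}
\label{eq_att}
a_i=\frac{\sum_j e^{\langle q_i,k_j\rangle/\sqrt d}\,v_j}{\sum_j e^{\langle q_i,k_j\rangle/\sqrt d}},
\qquad q_i=W^qx_i,\quad k_j=W^kx_j,\quad v_j=W^vx_j.
\end{equation}

A \textit{ReLU network} is an acyclic network in which every unit computes an affine function of its predecessors, possibly followed by $\relu$. Its parameters are the edge weights and the biases. Depth and wiring are arbitrary, so fully connected MLPs are included. A network with $P$ parameters has $R\le P$ ReLU units.

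\begin{definition}
A \emph{one-layer Transformer} $T$ consists of $H$ attention heads of dimension $d$, a matrix $W_O\in\R^{d\times dH}$, and a ReLU network $\mathcal N\colon\R^d\to\R$ with $P$ parameters. At position $i$ it outputs
\[
y_i=\mathcal N\Big(x_i+W_O\big(a_i^{(h)}\big)_{h\in[H]}\Big),
\]
where the outputs $a_i^{(h)}$ of the heads are stacked into one column. We put $\size(T)=\max\{H,d,P\}$.
\end{definition}

A word $\sigma_1\ldots\sigma_n$ over a finite alphabet $\Sigma$ is presented as $x_j=p(j,\sigma_j)$, for an arbitrary encoding $p\colon[n]\times\Sigma\to\R^d$. It is followed by an \emph{auxiliary token}, which is a fixed vector $x_{n+1}$. We say that $T$ \emph{computes $f\colon\Sigma^n\to\{0,1\}$ in an auxiliary token} if $\sign(y_{n+1})$ equals the value of $f$ on every word.

\section{Theoretical Limitations of Transformers via One Polynomial}
\label{sec_vc}

Let $A\subseteq[n]$ and $B=[n]\setminus A$. For $u\in\Sigma^A$ and $w\in\Sigma^B$, let $u\oplus w\in\Sigma^n$ be the word that agrees with $u$ on $A$ and with $w$ on $B$. We view $f(u\oplus w)$ as a matrix with rows $u$ and columns $w$.

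\begin{definition}[\cite{source}]
\label{def_vc}
The \emph{splitting VC dimension} $\spvc(f)$ is the largest $m$ such that, for some $A$, the columns of this matrix shatter $m$ rows. That is, there are rows $u_1,\ldots,u_m$ and columns $w_c$, $c\in\{0,1\}^m$, with
\[
f(u_i\oplus w_c)=c_i\qquad\text{for all } i\in[m],\ c\in\{0,1\}^m.
\]
\end{definition}

\paragraph{Example.}
For $n\ge2$, the \emph{index function} $\Ind_n\colon[n]^{n+1}\to\{0,1\}$ receives a pointer $u$ and entries $\sigma_1,\ldots,\sigma_n$, and equals $1$ exactly when $\sigma_u=1$. Let $A$ consist of the position of the pointer. The rows $u_i=i$ and the columns $w_c=(2-c_1,\ldots,2-c_n)$ show that $\spvc(\Ind_n)\ge n$, as observed in~\cite{source}.

\subsection{Main Theorem}

\begin{theorem}
\label{thm_main}
Suppose that a one-layer standard-attention Transformer $T$ with $H$ heads, dimension $d$ and $R$ ReLU units computes $f$ in an auxiliary token, and that $m=\spvc(f)\ge1$. Then
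\begin{equation}
\label{eq_main}
m\le H(d+1)\big(R+\log_2(5Hm)\big).
\end{equation}
Consequently, $\size(T)\ge(m/20)^{1/3}$.
\end{theorem}

\begin{proof}
Fix $A$, $B$, $u_i$ and $w_c$ as in Definition~\ref{def_vc}, and put $K=H(d+1)$.

\paragraph{Columns as points}
The query of the auxiliary token is fixed, so at that token the $j$-th term of each sum in~\eqref{eq_att} depends only on $x_j$. Group the terms with $j\in A\cup\{n+1\}$ and those with $j\in B$. On input $u_i\oplus w_c$, head $h$ then outputs
\[
\frac{\alpha_{ih}+\beta_{ch}}{\lambda_{ih}+\rho_{ch}^2},
\qquad \alpha_{ih},\beta_{ch}\in\R^d,\quad \lambda_{ih}>0,\quad \rho_{ch}\in\R,
\]
where we wrote the sum of exponentials over $B$ as a square. For $\theta=(\beta_h,\rho_h)_{h\in[H]}\in\R^K$, define
\[
z_i(\theta)=x_{n+1}+W_O\left(\frac{\alpha_{ih}+\beta_h}{\lambda_{ih}+\rho_h^2}\right)_{h\in[H]},
\qquad
\Delta_i(\theta)=\prod_{h=1}^H(\lambda_{ih}+\rho_h^2)>0.
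\]
Each $z_i$ is continuous on $\R^K$. At the point $\theta^c=(\beta_{ch},\rho_{ch})_{h\in[H]}$ we have $\sign\,\mathcal N(z_i(\theta^c))=c_i$.

\paragraph{The polynomial}
Replace each ReLU of $\mathcal N$ either by the identity or by zero, in all possible ways. This gives a set $\mathcal L$ of at most $2^R$ affine functions, and at every point $\mathcal N$ agrees with one of them. Choose $\tau>0$ smaller than every positive number in the finite set $\{\ell(z_i(\theta^c)):\ell\in\mathcal L,\ i\in[m],\ c\in\{0,1\}^m\}$. Then $\tau$ is not in this set, and $\theta^c$ belongs to the closed set
\[
S_c=\big\{\theta\in\R^K:\ \mathcal N(z_i(\theta))\ge\tau\text{ whenever }c_i=1,\ \ \mathcal N(z_i(\theta))\le\tau\text{ whenever }c_i=0\big\}.
\]
Define
\[
Q(\theta)=\prod_{i=1}^m\prod_{\ell\in\mathcal L}\Big[\Delta_i(\theta)\big(\ell(z_i(\theta))-\tau\big)\Big].
\]
As $\Delta_i$ clears the denominators, each bracket is a polynomial of degree at most $2H$. Hence $Q$ is a polynomial of degree at most $D=2Hm2^R$. It is nonzero at every $\theta^c$, and it vanishes wherever $\mathcal N(z_i(\theta))=\tau$ for some $i$. Now set
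\[
G(\theta)=Q(\theta)^2-\varepsilon\sum_{j=1}^K\theta_j^{2D+2},
\]
with $\varepsilon>0$ so small that $G(\theta^c)>0$ for all $c$.

\paragraph{Many critical points}
Since $\deg Q^2\le2D$, we have $G(\theta)\to-\infty$ as $\|\theta\|\to\infty$. So $G$ attains a maximum on $S_c$, at some point $\eta^c$. From $G(\eta^c)\ge G(\theta^c)>0$ we get $Q(\eta^c)\ne0$, and therefore \emph{all the inequalities defining $S_c$ are strict at $\eta^c$}. This has two consequences. The $2^m$ points $\eta^c$ are distinct. Moreover, each $\eta^c$ is interior to $S_c$ by continuity, so $\nabla G(\eta^c)=0$. We have thus found $2^m$ solutions of the system $\nabla G=0$, which reads
\begin{equation}
\label{eq_crit}
\theta_j^{2D+1}=\frac{Q(\theta)\,\partial_jQ(\theta)}{\varepsilon(D+1)},\qquad j=1,\ldots,K.
\end{equation}

\paragraph{Few critical points}
The right-hand sides of~\eqref{eq_crit} have degree less than $2D+1$, so the next lemma applies.

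\begin{lemma}
\label{lem_count}
Let $g_1,\ldots,g_K$ be real polynomials in $K$ variables, of total degree less than $E$. Then the system $\theta_j^E=g_j(\theta)$, $j\in[K]$, has at most $E^K$ solutions in $\R^K$.
\end{lemma}
\begin{proof}
Let $Z$ be any finite set of solutions. Every function $Z\to\R$ is the restriction of a polynomial, because for $a\in Z$ the polynomial $\prod_{b\in Z\setminus\{a\}}\|\theta-b\|^2$ vanishes at all points of $Z$ except $a$. If a monomial is divisible by $\theta_j^E$, replacing this factor by $g_j$ lowers its total degree and preserves its values on $Z$. By induction on the degree, every polynomial agrees on $Z$ with a linear combination of the $E^K$ monomials whose exponents are all less than $E$. Hence $|Z|=\dim\R^Z\le E^K$.
\end{proof}

It follows that $2^m\le(2D+1)^K\le(5Hm2^R)^K$, which is~\eqref{eq_main}.

For the last claim, write $s=\size(T)$ and $m=ts^3$; we may assume $t\ge1$. Substitute $H(d+1)\le2s^2$, $R\le s$ and $5Hm\le5s^4t\le2^{4s}t$ into~\eqref{eq_main}. This gives $t\le10+2\log_2t$, which forces $t<20$.
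\end{proof}

\begin{remark}
The convention for $\sign(0)$ is immaterial: if $\sign(0)=1$, take $\tau$ negative and close to $0$. About $\mathcal N$ we used only that it is continuous and agrees at each point with a member of $\mathcal L$. So~\eqref{eq_main} holds for every continuous piecewise affine read-out, with $\log_2|\mathcal L|$ in place of $R$.
\end{remark}

\subsection{Application to a concrete task}

By Theorem~\ref{thm_main} and the example above, computing $\Ind_n$ in an auxiliary token requires size $\Omega(n^{1/3})$. This is the function behind the lower bound for function composition in~\cite{source}. We now match the bound, using the bit extraction technique of Bartlett et al.~\cite{bmm}.

\begin{theorem}
\label{thm_tight}
For $s\ge2$ and $n=s^3$, a one-layer standard-attention Transformer of size $O(s)$ computes $\Ind_n$ in an auxiliary token. Hence the exponent $1/3$ in Theorem~\ref{thm_main} cannot be increased.
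\end{theorem}

\begin{proof}
Identify $[n]$ with $[s]^3$. Let the bit $b_{hjt}$ indicate whether entry $(h,j,t)$ equals $1$, and let the pointer be $(h^*,j^*,t^*)$. The heads will select $h^*$, and the network will select $j^*$ and $t^*$.

\paragraph{Attention}
Take $d=2s+3$. With $e_1,\ldots,e_s$ the standard basis of $\R^s$, encode the tokens in three blocks:
\begin{align*}
\text{entry }(h,j,t)&\mapsto\big(e_h;\ s^24^{-t}b_{hjt}\,e_j;\ 0,0,0\big),\\
\text{pointer}&\mapsto\big(\textstyle2\sum_{h\ne h^*}e_h;\ 0;\ j^*,t^*,0\big),\\
\text{auxiliary token}&\mapsto\big(0;\ 0;\ 0,0,1\big).
\end{align*}
In head $h\in[s]$, the auxiliary token scores each token by $C$ times the $h$-th coordinate of its first block, and the values are the second blocks. Let $C\to\infty$. Each head $h\ne h^*$ concentrates on the pointer, and its output tends to $0$. Head $h^*$ becomes uniform on the $s^2$ entries with first index $h^*$, and its output tends to the vector $\xi$ with
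\[
\xi_j=\sum_{t=1}^s4^{-t}b_{h^*jt}\in[0,1/3].
\]
One more head attends uniformly to all $n+2$ tokens and, after scaling, returns $j^*$ and $t^*$. Let $W_O$ add up the heads. In the limit, the network receives $\xi$, $j^*$ and $t^*$.

\paragraph{Output network}
The network first computes $r_0=\sum_j\relu(\xi_j-|j-j^*|)=\xi_{j^*}$, where $|y|=\relu(y)+\relu(-y)$. Then, for $t=1,\ldots,s$, it computes
\[
\gamma_t=\relu(8r_{t-1}-1)-\relu(8r_{t-1}-2),\qquad r_t=4r_{t-1}-\gamma_t.
\]
We claim that $r_{t-1}=\sum_{i\ge t}4^{t-1-i}b_{h^*j^*i}$ and $\gamma_t=b_{h^*j^*t}$. The first formula holds for $t=1$. Given it for $t$, we have $r_{t-1}\le1/12$ if $b_{h^*j^*t}=0$, and $r_{t-1}\ge1/4$ otherwise. This yields the value of $\gamma_t$, and then the formula for $r_t$. The network outputs
\[
\sum_{t=1}^s\relu(\gamma_t-|t-t^*|)-\tfrac12=b_{h^*j^*t^*}-\tfrac12,
\]
and has $O(s)$ units and edges in total. It is continuous and there are finitely many inputs, so a sufficiently large finite $C$ gives the correct sign on all of them.
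\end{proof}

\section{Future directions and limitations}
\label{sec_future}

Like the original proof, ours needs a query that is independent of the input and a single layer of attention. In a second layer, the summaries produced by the first would appear inside exponentials, and $Q$ would no longer be a polynomial. It would be interesting to find an equally elementary proof of the multi-layer bounds in~\cite{dooley}. Also, Theorem~\ref{thm_tight} uses a deep, sparsely wired output network and an encoding that depends jointly on positions and symbols. We have not determined the best exponent for shallow or fully connected networks, or for additive positional encodings.

\end{document}
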